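\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Law}{\mathcal{L}}

\title{\sc A Short Proof of a Corrected Limit Theorem for the Autoregressive Wild Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main result of Friedrich, Smeekes and Urbain (2020), in corrected form. Within one bandwidth of an interior point, a kernel trend estimator and its autoregressive wild bootstrap version converge, after deterministic centering, to the same Gaussian process. The errors are a heteroskedastic short-memory linear process with four moments. Observations may be missing according to a weakly dependent pattern that is independent of the errors. The proof needs no blocking or mixingale theory, and it allows a wider range of tuning parameters than the original. We correct the published bias and variance formulas. Both centerings reduce to one explicit bias term if the bandwidth is $O(n^{-1/5})$, and over the whole original range if the trend and the observation probability have four continuous derivatives. An example shows that two derivatives do not suffice for the latter.
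\end{abstract}

\section{Introduction}

A kernel estimate of a smooth trend is of limited use without a measure of its uncertainty. In environmental time series, such a measure has to cope with serial dependence, changing variance and gaps in the record. \citet{Buhlmann} shows that a sieve bootstrap reproduces the law of the estimator simultaneously over a neighborhood as wide as the bandwidth. Like \citet{HM}, he captures the bias through an oversmoothed pilot estimate. \citet{FSU}, henceforth FSU, carry this approach over to heteroskedastic series with missing observations. They use the autoregressive wild bootstrap (AWB) of \citet{SU}, a relative of the methods of \citet{Shao} and \citet{LN}. Their main result, Theorem 3, gives a common Gaussian process limit for the local estimation error and its bootstrap version. Their Theorems 1 and 2 are the pointwise counterparts.

The proof in FSU takes ten lemmas and relies on mixingale inequalities. It establishes normality twice, each time by truncating a moving average and cutting the sample into large and small blocks. It then verifies stochastic equicontinuity term by term for a list of remainders. Later work treats other models. \citet{YGP} apply a dependent wild bootstrap to the trend of a time-varying vector moving average, \citet{LSF} apply the AWB to panels with missing observations, and \citet{FL} develop a sieve bootstrap for time-varying regressions. \citet{NBP} use autoregressive multipliers for online inference on smoothed means of $\beta$-mixing series. We are not aware of a second proof of the theorem of FSU.

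Here we prove it from four short lemmas, using three observations. First, a kernel sum and its derivative obey the same second-moment bound. This one inequality gives tightness and controls the random remainders uniformly. Second, the estimator is a linear smoother that preserves constants. Comparing it with a deterministic smoother of the same kind leaves one remainder for the estimator and three for the bootstrap, and turns the bias into a calculus problem. Third, no limit theorem for dependent variables is needed. Given the missing data pattern, the noise in the estimator is a weighted sum of independent innovations. Given the data, the bootstrap noise is exactly Gaussian. A single calculation identifies both variances.

The individual devices are classical. Rewriting a weighted sum of a linear process in terms of its innovations is done in \citet{IL}, \citet{PU} and \citet{ADGK}. Conditional normality is the usual tool for Gaussian multipliers, see \citet{CCK} and, for dependent multipliers, \citet{DLLN}. Our variance bound for quadratic forms is the simplest case of the inequalities of \citet{Whittle}, and our uniform bound is the one-dimensional Sobolev inequality. We prove each of these facts where it is used, and take no lemma from FSU.

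The published statement cannot be proved word for word, because parts of it are false. Its bias and variance formulas must be corrected (Remark \ref{rem:constants}). For bandwidths of larger order than $n^{-1/5}$, even the corrected bias formula needs more than the two derivatives assumed there (Remark \ref{rem:smooth}). We therefore prove the theorem with exact deterministic centerings, under conditions implied by those of FSU, and then give conditions under which these centerings simplify. We also restate the missing data assumption, which read literally allows no observation to be missing (Remark \ref{rem:md}). Our version allows missing observations, provided that their pattern is independent of the errors, as the proofs in FSU presuppose.

Section \ref{sec:model} sets out the model, and Section \ref{sec:inference} recalls the estimator and the bootstrap. Section \ref{sec:theory} states the results and compares them with the published ones, and Section \ref{sec:conclusion} sums up. The proofs are in Appendix \ref{app}.

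As for notation, $\P^*$, $\E^*$ and $\Law^*$ denote probability, expectation and law given the data. We write $\|\cdot\|$ for the sup-norm on $C[-1,1]$ and $\Rightarrow$ for weak convergence in that space. Weak convergence is metrized by $d_{BL}(P,Q)=\sup_F|\int F\dd P-\int F\dd Q|$, where $F$ ranges over the $1$-Lipschitz functions bounded by $1$. The symbols $\Rightarrow_p$ and $\xrightarrow{d^*}_p$ mean that the $d_{BL}$-distance from the conditional law to the limit law tends to zero in probability.

\section{The Model and the Missing Data Pattern}\label{sec:model}

The data are generated by
\begin{equation*}
y_t=m(t/n)+z_t,\qquad z_t=\sigma(t/n)u_t,\qquad u_t=\sum_{j=0}^\infty\psi_j\epsilon_{t-j},\qquad t=1,\dots,n.
\end{equation*}
The indicator $D_t$ equals one if $y_t$ is observed and zero otherwise. Let $R_U(i)=\E u_tu_{t+i}$.

\begin{assumption}\label{as:m}
The function $m$ has two continuous derivatives on $(0,1)$, and $\sigma$ is continuous on $[0,1]$.
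\end{assumption}

\begin{assumption}\label{as:u}
The $\epsilon_t$ are i.i.d.\ with mean zero, variance $\sigma_\epsilon^2>0$ and finite fourth moment, and $\sum_j|\psi_j|<\infty$.
\end{assumption}

\begin{assumption}\label{as:D}
The indicators have the following properties.
\begin{enumerate}
\item[(i)] There is a summable sequence $\{\zeta_i\}_{i\ge0}$, not depending on $n$, such that $|\cov(D_sD_t,D_{s'}D_{t'})|\le\zeta_{s'-t}$ whenever $s\le t\le s'\le t'$.
\item[(ii)] $\E D_t=p(t/n)$, where $p$ is positive and has two continuous derivatives on $(0,1)$.
\item[(iii)] For each $i\ge0$, $\cov(D_t,D_{t+i})=R_{D,i}(t/n,(t+i)/n)$ with $R_{D,i}$ continuous.
\item[(iv)] $\{D_t\}$ is independent of $\{\epsilon_t\}$.
\end{enumerate}
\end{assumption}

Assumptions \ref{as:m} and \ref{as:u} weaken Assumptions 1--3 of FSU, who also require a Lipschitz $\sigma$, an invertible lag polynomial and $\sum_jj|\psi_j|<\infty$. They give $\sum_i|R_U(i)|\le\sigma_\epsilon^2(\sum_j|\psi_j|)^2<\infty$. Parts (ii) and (iii) of Assumption \ref{as:D} weaken the same parts of their Assumption 4. Since $D_t^2=D_t$, part (i) gives $|\cov(D_s,D_t)|\le\zeta_{|s-t|}$. The next remark explains the form of parts (i) and (iv).

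\begin{remark}\label{rem:md}
Let $\E_t$ denote expectation given $(y_s,D_s)_{s\le t}$. FSU assume that $\E[\E_{t-i}D_sD_t-\E D_sD_t]^2\le\zeta_i^2$ for all $s\le t$ and $i\ge0$, with $\sum_ii\zeta_i<\infty$. The case $s=t$ yields $|\cov(D_s,D_t)|\le\zeta_{|t-s|}$. Since $\E_sD_sD_t$ vanishes on $\{D_s=0\}$, the case $i=t-s$ yields
\begin{equation*}
\P(D_s=0)\,(\E D_sD_t)^2\le\zeta_{t-s}^2.
\end{equation*}
Taking $s=\lfloor nx\rfloor$, $t=n$ and $n\to\infty$ gives $p(x)=1$ for $0<x<1$. Then $\var D_n=R_{D,0}(1,1)=0$ by continuity, so $p(1)=1$ too. The published condition thus forces $D_t\equiv1$, and Assumption \ref{as:D} holds trivially. The intended condition presumably has $\E_{s-i}$ in place of $\E_{t-i}$. That version implies our part (i), by conditioning $D_{s'}D_{t'}$ on the past at time $t$.

After this repair, the exogeneity condition of FSU is too weak. It asks only that the first two moments of $\{u_s\}$ be unchanged by conditioning on any single $D_t$. Let $X$ and the $u_t=\epsilon_t$ be independent fair signs, and take $m=0$, $\sigma=1$ and $D_t=(1+X\epsilon_t)/2$. Each $D_t$ is a fair coin that is independent of the past, and it is also independent of the entire sequence $\{u_s\}$. Yet every observed $y_t$ equals $X$, so local averages are not even consistent. The proofs in FSU treat the $\epsilon_t$ as i.i.d.\ with unchanged law given all the $D_t$, which is our part (iv).
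\end{remark}

\section{Estimation and Bootstrap}\label{sec:inference}

\subsection{The Kernel Smoother}

For a bandwidth $b$ and a sequence $V=\{V_t\}$, put
\begin{equation*}
A_bV(x)=\frac1{nb}\sum_{t=1}^nK\Big(\frac{t/n-x}{b}\Big)V_t,\qquad S_bV=\frac{A_b(DV)}{A_bD}.
\end{equation*}
Products of sequences are taken termwise, and a function $f$ is identified with the sequence $\{f(t/n)\}$. The Nadaraya--Watson estimator of the trend is $\hat m=S_hy$.

\begin{assumption}\label{as:K}
The kernel $K$ is symmetric and Lipschitz, vanishes outside some interval $[-L,L]$, and has integral one. Moreover, $h\to0$ and $nh\to\infty$.
\end{assumption}

FSU use the normalization $\int K=1$ tacitly, and impose the stronger rates $nh^7\to0$ and $nh^2\to\infty$. We write $\mu_2=\int\omega^2K(\omega)\dd\omega$ and $\kappa(\tau)=\int K(\omega)K(\omega-\tau)\dd\omega$.

\subsection{The Bootstrap Algorithm}

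The AWB uses a pilot bandwidth $\tilde h$ and a parameter $\gamma=\theta^{1/\ell}$, where $\theta\in(0,1)$ is fixed and $\ell=\ell(n)$.

\begin{algorithm}[AWB]\label{alg}\leavevmode
\begin{enumerate}
\item Compute the pilot estimate $\tilde m=S_{\tilde h}y$.
\item Independently of the data, draw a stationary Gaussian AR(1) sequence $\{\xi_t^*\}$ with mean zero and $\E\xi_s^*\xi_t^*=\gamma^{|s-t|}$.
\item At the observed dates set $y_t^*=\tilde m(t/n)+\xi_t^*[y_t-\tilde m(t/n)]$, and compute $\hat m^*=S_hy^*$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{as:boot}
As $n\to\infty$, we have $\ell\to\infty$ and $\max\{\tilde h,\ h/\tilde h,\ \ell/(nh),\ \ell\tilde h^4\}\to0$.
\end{assumption}

This is implied by Assumptions 7 and 8 of FSU, which require in particular that $\ell/\sqrt{nh}\to0$. If $\hat q_\alpha$ is the conditional $\alpha$-quantile of $\hat m^*(\tau_0)-\tilde m(\tau_0)$, the bootstrap interval for $m(\tau_0)$ is
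\begin{equation}\label{eq:ci}
\big[\hat m(\tau_0)-\hat q_{1-\alpha/2},\ \hat m(\tau_0)-\hat q_{\alpha/2}\big].
\end{equation}

\section{Asymptotic Results}\label{sec:theory}

Fix any $\tau_0\in(0,1)$, and let $\rho_i=p(\tau_0)^2+R_{D,i}(\tau_0,\tau_0)$ be the limit of $\E D_tD_{t+i}$ as $n\to\infty$ and $t/n\to\tau_0$. The bias and variance constants are
\begin{equation}\label{eq:constants}
B=\frac{\mu_2}{2}\Big[m''(\tau_0)+\frac{2m'(\tau_0)p'(\tau_0)}{p(\tau_0)}\Big],\qquad
\lambda=\frac{\sigma(\tau_0)^2}{p(\tau_0)^2}\sum_{i=-\infty}^\infty R_U(i)\rho_{|i|}.
\end{equation}
The following condition is needed only to express the centering in terms of $B$.

\begin{assumption}\label{as:bias}
Either (a) $nh^5=O(1)$; or (b) $m$ and $p$ have four continuous derivatives near $\tau_0$, $nh^7\to0$ and, for statements about the bootstrap, $nh^5\tilde h^4\to0$.
\end{assumption}

The rates in (b) are those of FSU. We begin with the pointwise result, which corresponds to their Theorems 1 and 2.

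\begin{theorem}\label{th:point}
Under Assumptions \ref{as:m}--\ref{as:K} and \ref{as:bias},
\begin{equation*}
\sqrt{nh}\,\big(\hat m(\tau_0)-m(\tau_0)-h^2B\big)\xrightarrow{d}\mathcal N(0,\lambda\kappa(0)).
\end{equation*}
If Assumption \ref{as:boot} holds as well, then
\begin{equation*}
\sqrt{nh}\,\big(\hat m^*(\tau_0)-\tilde m(\tau_0)-h^2B\big)\xrightarrow{d^*}_p\mathcal N(0,\lambda\kappa(0)).
\end{equation*}
\end{theorem}

The two bias terms agree, so under these assumptions the interval \eqref{eq:ci} has asymptotic coverage $1-\alpha$ whenever $\lambda>0$.

For the main result we need the deterministic counterpart $T_b$ of the smoother $S_b$, and the deterministic counterpart $\bar m$ of the pilot:
\begin{equation*}
K_bf(x)=\int K(\omega)f(x+b\omega)\dd\omega,\qquad T_bf=\frac{K_b(pf)}{K_bp},\qquad\bar m=T_{\tilde h}m.
\end{equation*}
For $\tau\in[-1,1]$, define the local error processes and their nonrandom centerings by
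\begin{align*}
Z_n(\tau)&=\sqrt{nh}\,(\hat m-m)(\tau_0+\tau h),&\beta_n(\tau)&=\sqrt{nh}\,(T_hm-m)(\tau_0+\tau h),\\
Z_n^*(\tau)&=\sqrt{nh}\,(\hat m^*-\tilde m)(\tau_0+\tau h),&\bar\beta_n(\tau)&=\sqrt{nh}\,(T_h\bar m-\bar m)(\tau_0+\tau h).
\end{align*}
A process is set to zero if a denominator in its definition vanishes. By Lemma \ref{lem:smoother}, this has probability tending to zero. Let $W$ be a continuous centered Gaussian process with
\begin{equation*}
\cov(W(\tau_1),W(\tau_2))=\lambda\,\kappa(\tau_1-\tau_2).
\end{equation*}
One can take $W(\tau)=\sqrt\lambda\int K'(\omega)\mathbb B(\omega+\tau)\dd\omega$, with $\mathbb B$ a two-sided Brownian motion. Here $\lambda\ge0$, because it arises as a limit of variances in \eqref{eq:Q} below.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:m}--\ref{as:K} hold.
\begin{enumerate}
\item[(i)] $Z_n-\beta_n\Rightarrow W$.
\item[(ii)] Under Assumption \ref{as:boot}, $Z_n^*-\bar\beta_n\Rightarrow_pW$.
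\item[(iii)] If Assumption \ref{as:bias} is added, then $\beta_n$ in (i) and $\bar\beta_n$ in (ii) may be replaced by $\sqrt{nh^5}\,B$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) apply to every model and every choice of tuning parameters admitted in Theorem 3 of FSU. Nothing is lost by our choice of centering. Indeed, suppose that $Z_n-c_n$ has a centered Gaussian limit for some deterministic $c_n\in C[-1,1]$. Then $c_n-\beta_n$ is a difference of tight sequences, hence relatively compact, and comparing means shows that its only limit point is zero. So $\|c_n-\beta_n\|\to0$ and the limit is $W$. The same applies to $\bar\beta_n$.

\begin{remark}\label{rem:constants}
In place of $B$, FSU have $\mu_2(mp)''(\tau_0)/p(\tau_0)$. This equals $2B$ when $p\equiv1$. When $p''(\tau_0)\neq0$ it generally changes if a constant is added to $m$, although $\hat m-m$ does not. In place of $\lambda$ they have $p(\tau_0)^{-1}\sigma(\tau_0)^2\sum_iR_U(i)$, which comes from replacing every $\rho_i$ by $p(\tau_0)$ in their Lemma A.4(iii). This equals $\lambda$ if no data are missing or the errors are uncorrelated, but not in general. For independent $D_t$, for example, $\rho_i=p(\tau_0)^2$ at all lags $i\ge1$. The forms in \eqref{eq:constants} are familiar from random design regression \citep{Fan} and from amplitude-modulated series \citep{Parzen}. We have also corrected two misprints: Theorem 2 of FSU centers $\hat m^*$ at $\hat m$ rather than $\tilde m$, and their Theorem 3 omits the factor $\sqrt{nh^5}$.
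\end{remark}

\begin{remark}\label{rem:smooth}
Assumption \ref{as:bias} cannot simply be dropped from Theorems \ref{th:point} and \ref{th:main}(iii). Take complete data, i.i.d.\ standard normal errors, $K\ge0$, and
\begin{equation*}
m(x)=|x-\tau_0|^{5/2},\qquad h=n^{-1/6},\qquad\tilde h=n^{-1/9},\qquad\ell=n^{1/3}.
\end{equation*}
All assumptions of FSU hold, and both $B$ and their bias constant vanish. However, $\beta_n(0)=\int|\omega|^{5/2}K(\omega)\dd\omega>0$. Moreover, $\bar m''=K_{\tilde h}m''\ge c\tilde h^{1/2}$ within distance $Lh$ of $\tau_0$, for some $c>0$ and all large $n$. Taylor's formula \eqref{eq:taylor} then gives $\bar\beta_n(0)\ge\frac12c\mu_2(nh^5\tilde h)^{1/2}\to\infty$. By parts (i) and (ii) of Theorem \ref{th:main}, the coverage of the interval \eqref{eq:ci} tends to zero.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the local limit theory of the AWB from a second-moment bound, a comparison of two smoothers and the central limit theorem for independent summands. For linear process errors and an independent, weakly dependent missing data pattern, the bootstrap reproduces the random part of the estimation error under weaker rate conditions than those of FSU. Under Assumption \ref{as:bias} it also reproduces the bias. The algorithm uses neither $B$ nor $\lambda$, so correcting these constants does not affect its implementation. Like the original theorem, the result concerns neighborhoods of width proportional to $h$ and does not cover bands over the whole sample.

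\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

Assumptions \ref{as:m}--\ref{as:K} are in force throughout, and Assumption \ref{as:boot} is added wherever $\tilde h$ or $\xi^*$ is involved. The letter $b$ stands for $h$ or $\tilde h$, and $C$ for constants not depending on $n$. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the multipliers. Put
\begin{equation*}
\|f\|_b=\sup_{|x-\tau_0|\le b}|f(x)|,\qquad J_b=\{x:|x-\tau_0|\le(1+L)b\},\qquad G_bV(\tau)=\sqrt{nb}\,A_bV(\tau_0+\tau b).
\end{equation*}
For $|\tau|\le1$, only dates with $t/n\in J_b$ enter $G_bV(\tau)$, and there are at most $Cnb$ of them. Fix a small compact interval $I\subset(0,1)$ with $\tau_0$ in its interior, and let $|f|_2=\max_{0\le j\le2}\sup_I|f^{(j)}|$. We take $n$ large, so that in particular $J_b\subset I$ and $J_h\subset[\tau_0-\tilde h,\tau_0+\tilde h]$. Finally, note that
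\begin{equation}\label{eq:gamma}
\sum_{i\in\mathbb Z}\gamma^{|i|}=\frac{1+\gamma}{1-\gamma}\le C\ell.
\end{equation}

\subsection{Auxiliary Lemmas}

The three lemmas of this subsection deal in turn with kernel sums, the missing data and the bias.

\begin{lemma}\label{lem:sobolev}
Suppose that $\max_s\sum_t|\E V_sV_t|\le M$, where $s/n$ and $t/n$ range over $J_b$. Then $G=G_bV$ satisfies
\begin{equation*}
\E\|G\|^2+\E\int_{-1}^1G'(\tau)^2\dd\tau\le CM,
\end{equation*}
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:sobolev}}]
From $2|c_sc_t|\le c_s^2+c_t^2$ we get $\E(\sum_tc_tV_t)^2\le M\sum_tc_t^2$. The paths of $G$ are Lipschitz, and $K$ and its almost everywhere derivative $K'$ are bounded. So $G(0)$ and, for almost every $\tau$, $G'(\tau)$ are sums of this form with $\sum_tc_t^2\le C$. Integrate over $\tau$ and use $\|G\|\le|G(0)|+(\int G'^2)^{1/2}$.
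\end{proof}

For $V=Dz$ and $V=Dz\xi^*$, independence gives $|\E V_sV_t|\le C|R_U(s-t)|$. The lemma therefore applies to both with $M\le C$.

\begin{lemma}\label{lem:smoother}
(i) $\|A_bD-p(\tau_0)\|_b=o_p(1)$. (ii) If $f=f_n$ is deterministic and Lipschitz on $J_b$, with a constant that is bounded in $n$, then $\|S_bf-T_bf\|_b=O_p(b/\sqrt{nb})$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:smoother}}]
Let $g$ be either $1$ or $(f-f(\tau_0))/b$. On $J_b$ it is bounded by $C$ and has Lipschitz constant at most $C/b$. Since $|\cov(D_s,D_t)|\le\zeta_{|s-t|}$, Lemma \ref{lem:sobolev} applies to $V=(D-p)g$ with $M\le C$. Next, $A_b(pg)(x)$ is a Riemann sum of mesh $1/(nb)$ for the integral $K_b(pg)(x)$. For $|x-\tau_0|\le b$, the integrand $K(\omega)(pg)(x+b\omega)$ is supported in $[-L,L]$ and has Lipschitz constant at most $C$. The error of the Riemann sum is thus at most $C/(nb)$, and together
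\begin{equation*}
\|A_b(Dg)-K_b(pg)\|_b=O_p(1/\sqrt{nb}).
\end{equation*}
As $\|K_bp-p(\tau_0)\|_b\to0$, the case $g=1$ gives (i). Dividing the second case by the first gives $\|S_bg-T_bg\|_b=O_p(1/\sqrt{nb})$. Both smoothers are linear and preserve constants, so $S_bf-T_bf=b(S_bg-T_bg)$.
\end{proof}

\begin{lemma}\label{lem:bias}
(i) $\|T_bf-f\|_b\le Cb^2|f|_2$ for all $f\in C^2(I)$. (ii) $\|T_hm-m-h^2B\|_h=o(h^2)$ and $|\bar m-m|_2=o(1)$. (iii) If $m$ and $p$ have four continuous derivatives in a neighborhood of $I$, the two quantities in (ii) are $O(h^3)$ and $O(\tilde h^2)$, respectively.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:bias}}]
Taylor's formula and the symmetry of $K$ give
\begin{equation}\label{eq:taylor}
K_bg(x)-g(x)=b^2\int\omega^2K(\omega)\int_0^1(1-s)\,g''(x+sb\omega)\dd s\dd\omega.
\end{equation}
Part (i) follows by inserting this into the numerator of
\begin{equation*}
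T_bf-f=\frac{[K_b(pf)-pf]-f\,[K_bp-p]}{K_bp}.
\end{equation*}
For $b=h$ and $f=m$, the resulting expression involves $(pm)''$, $p''$, $m$ and $p$ only at points of $J_h$. Replacing these functions by their values at $\tau_0$ turns it into $\frac12h^2\mu_2[(pm)''-mp''](\tau_0)/p(\tau_0)=h^2B$. The error is $o(h^2)$ by continuity, and $O(h^3)$ if $m''$ and $p''$ are Lipschitz.

For $g\in\{p,pm\}$ and $j\le2$, we have $(K_{\tilde h}g)^{(j)}=K_{\tilde h}(g^{(j)})\to g^{(j)}$ uniformly on $I$. If $g$ has four continuous derivatives, \eqref{eq:taylor} applied to $g^{(j)}$ gives the rate $O(\tilde h^2)$. The quotient rule transfers both statements to $\bar m=K_{\tilde h}(pm)/K_{\tilde h}p$.
\end{proof}

\subsection{Finite-Dimensional Results}

The leading terms of $Z_n$ and $Z_n^*$ will be $X_n=G_h(Dz)/p(\tau_0)$ and $X_n^*=G_h(Dz\xi^*)/p(\tau_0)$.

\begin{lemma}\label{lem:fidi}
For any $\tau_1,\dots,\tau_d\in[-1,1]$, we have $(X_n(\tau_j))_j\xrightarrow{d}(W(\tau_j))_j$ and $(X_n^*(\tau_j))_j\xrightarrow{d^*}_p(W(\tau_j))_j$.
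\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:fidi}}]
Fix $c\in\mathbb R^d$, and put
\begin{equation*}
g(\omega)=\sum_{j=1}^dc_jK(\omega-\tau_j),\qquad a_t=\frac{\sigma(t/n)D_t}{p(\tau_0)\sqrt{nh}}\;g\Big(\frac{t/n-\tau_0}{h}\Big),\qquad Q=\lambda\int g^2.
\end{equation*}
Then $\sum_jc_jX_n(\tau_j)=\sum_ta_tu_t$ and $\sum_jc_jX_n^*(\tau_j)=\sum_ta_tu_t\xi_t^*$, while $\sum_jc_jW(\tau_j)$ has variance $Q$. We have $|a_t|\le C/\sqrt{nh}$, and $a_t=0$ unless $t/n\in J_h$.

\emph{The variance.} For $0<q\le1$ let
\begin{equation*}
Q_n(q)=\sum_{s,t}a_sa_tR_U(s-t)q^{|s-t|}=\sum_{i\in\mathbb Z}R_U(i)q^{|i|}\sum_ta_ta_{t+|i|}.
\end{equation*}
Fix $i\ge0$. Uniformly over $t/n\in J_h$, we have $\sigma(t/n)\sigma((t+i)/n)\E D_tD_{t+i}\to\sigma(\tau_0)^2\rho_i$. Shifting $t$ by $i$ moves the argument of $g$ by $i/(nh)\to0$. Hence, by convergence of Riemann sums,
\begin{equation*}
\E\sum_ta_ta_{t+i}\to\frac{\sigma(\tau_0)^2}{p(\tau_0)^2}\,\rho_i\int g^2.
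\end{equation*}
Further, $|\cov(D_sD_{s+i},D_tD_{t+i})|$ is at most $\zeta_{|s-t|-i}$ if $|s-t|\ge i$, and at most $1$ otherwise. So $\var\sum_ta_ta_{t+i}\le C(1+i)/(nh)\to0$. The inner sums in $Q_n(q)$ thus converge in $L^1$, and they are bounded by $\sum_ta_t^2\le C$ for all $i$. Since $\sum_i|R_U(i)|<\infty$, dominated convergence gives
\begin{equation}\label{eq:Q}
\E|Q_n(q_n)-Q|\to0\qquad\text{whenever }q_n\to1.
\end{equation}
We use this with $q_n=1$ for the estimator and with $q_n=\gamma$ for the bootstrap.

\emph{The estimator.} Let $\eta_j$ be i.i.d.\ with mean zero and variance one, and let $\sum_jw_j^2<\infty$. The characteristic functions of $\eta_j$ and of a standard normal variable differ at $w_j$ by at most $C|w_j|^3\E|\eta_0|^3$. Both have modulus at most one, so comparing the products factor by factor gives
\begin{equation}\label{eq:cf}
\Big|\E\exp\Big(\mathrm i\sum_jw_j\eta_j\Big)-\exp\Big(-\frac12\sum_jw_j^2\Big)\Big|\le C\E|\eta_0|^3\,\sup_j|w_j|\sum_jw_j^2.
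\end{equation}
Now $\sum_ta_tu_t=\sum_jw_j\eta_j$ with $\eta_j=\epsilon_j/\sigma_\epsilon$ and $w_j=\sigma_\epsilon\sum_{t\ge j}a_t\psi_{t-j}$. Here $\sup_j|w_j|\le C/\sqrt{nh}$, and $\sum_jw_j^2=Q_n(1)\le C$ is the variance given $D$. Applying \eqref{eq:cf} conditionally on $D$, and then \eqref{eq:Q}, we get $\E\exp(\mathrm i\sum_ta_tu_t)\to e^{-Q/2}$. As $c$ is arbitrary, the first claim follows.

\emph{The bootstrap.} Given the data, $(X_n^*(\tau_j))_j$ is a centered normal vector, and $\sum_jc_jX_n^*(\tau_j)$ has variance
\begin{equation*}
Q_n^*=\sum_{s,t}H_{st}u_su_t=\sum_{j,k\ge0}\psi_j\psi_k\sum_{s,t}H_{st}\epsilon_{s-j}\epsilon_{t-k},\qquad H_{st}=a_sa_t\gamma^{|s-t|}.
\end{equation*}
In particular, $\E(Q_n^*\mid D)=Q_n(\gamma)$. The variables $\epsilon_s^2-\sigma_\epsilon^2$ and $\epsilon_s\epsilon_t$, $s<t$, are mutually orthogonal. So for any finite deterministic array $N$,
\begin{equation*}
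\var\sum_{s,t}N_{st}\epsilon_s\epsilon_t=\var(\epsilon_0^2)\sum_sN_{ss}^2+\sigma_\epsilon^4\sum_{s<t}(N_{st}+N_{ts})^2\le2\E\epsilon_0^4\sum_{s,t}N_{st}^2.
\end{equation*}
Given $D$, each inner sum in $Q_n^*$ has this form, with $N$ a shifted copy of $H$. Minkowski's inequality and \eqref{eq:gamma} yield
\begin{equation*}
\var(Q_n^*\mid D)\le2\E\epsilon_0^4\,\Big(\sum_j|\psi_j|\Big)^4\sum_{s,t}H_{st}^2\le\frac{C\ell}{nh}\to0.
\end{equation*}
With \eqref{eq:Q}, this shows that $Q_n^*\to Q$ in probability for every $c$. By polarization, the conditional covariance matrix converges in probability to that of $(W(\tau_j))_j$. A centered normal law depends continuously on its covariance matrix, so the second claim follows.
\end{proof}

\subsection{Uniform Results}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
We first treat the leading terms. Let $\pi_kG$ be the piecewise linear interpolant of $G$ at the multiples of $1/k$. The Cauchy--Schwarz inequality gives $\|G-\pi_kG\|\le k^{-1/2}(\int G'^2)^{1/2}$. By Lemma \ref{lem:sobolev}, therefore,
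\begin{equation*}
\E d_{BL}(\Law^*X_n^*,\Law W)\le\frac{C}{\sqrt k}+\E d_{BL}(\Law^*\pi_kX_n^*,\Law\pi_kW)+\E\min\{2,\|W-\pi_kW\|\}.
\end{equation*}
The middle term vanishes as $n\to\infty$ by Lemma \ref{lem:fidi}, and the other two vanish as $k\to\infty$. Hence $X_n^*\Rightarrow_pW$. The same inequality without stars gives $X_n\Rightarrow W$. Since $\|X_n\|$ and $\|X_n^*\|$ are $O_p(1)$, Lemma \ref{lem:smoother}(i) also shows that, uniformly in $\tau\in[-1,1]$,
\begin{equation}\label{eq:lead}
\sqrt{nh}\,S_hz(\tau_0+\tau h)=X_n(\tau)+o_p(1),\qquad\sqrt{nh}\,S_h(z\xi^*)(\tau_0+\tau h)=X_n^*(\tau)+o_p(1).
\end{equation}

\emph{Part (i).} We have
\begin{equation*}
\hat m-m=(T_hm-m)+S_hz+(S_h-T_h)m.
\end{equation*}
By Lemma \ref{lem:smoother}(ii), the last term is $O_p(h/\sqrt{nh})$ in the norm $\|\cdot\|_h$. So \eqref{eq:lead} gives $\|Z_n-\beta_n-X_n\|=o_p(1)$, which proves (i).

\emph{Part (ii).} We may work on the event that $\|A_bD-p(\tau_0)\|_b\le p(\tau_0)/2$ for both bandwidths. It depends only on the data, and its probability tends to one. On this event, for any sequence $V$,
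\begin{equation}\label{eq:Sbound}
\|S_bV\|_b\le\frac{C}{\sqrt{nb}}\,\|G_b(DV)\|\qquad\text{and}\qquad\|S_bV\|_b\le C\max_{t/n\in J_b}|V_t|.
\end{equation}
The random part of the pilot is $r=\tilde m-\bar m=S_{\tilde h}z+(S_{\tilde h}-T_{\tilde h})m$. The first bound in \eqref{eq:Sbound} and Lemmas \ref{lem:sobolev}, \ref{lem:smoother}(ii) and \ref{lem:bias}(i), all with $b=\tilde h$, give
\begin{equation}\label{eq:pilot}
\|r\|_{\tilde h}=O_p\big((n\tilde h)^{-1/2}\big),\qquad\|\tilde m-m\|_{\tilde h}=O_p\big(\tilde h^2+(n\tilde h)^{-1/2}\big).
\end{equation}
At the observed dates $y^*=\bar m+r+z\xi^*+(m-\tilde m)\xi^*$, so
\begin{equation*}
\hat m^*-\tilde m=(T_h\bar m-\bar m)+S_h(z\xi^*)+(S_h-T_h)\bar m+(S_hr-r)+S_h\big((m-\tilde m)\xi^*\big).
\end{equation*}
We claim that each of the last three terms is $o_p(1/\sqrt{nh})$ in the norm $\|\cdot\|_h$. For the first of them this follows from Lemma \ref{lem:smoother}(ii), as $|\bar m|_2$ is bounded by Lemma \ref{lem:bias}(ii). The second is at most $C\|r\|_{\tilde h}$ by \eqref{eq:Sbound}, which suffices because $h/\tilde h\to0$. For the third, apply Lemma \ref{lem:sobolev} conditionally on the data to $V=D(m-\tilde m)\xi^*$. By \eqref{eq:gamma} we can take $M=C\ell\|\tilde m-m\|_{\tilde h}^2$, so \eqref{eq:Sbound} and \eqref{eq:pilot} give
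\begin{equation*}
nh\,\E^*\big\|S_h\big((m-\tilde m)\xi^*\big)\big\|_h^2=O_p\Big(\ell\tilde h^4+\frac{\ell}{n\tilde h}\Big)=o_p(1).
\end{equation*}
The conditional Markov inequality and bounded convergence complete the proof of the claim.

Together with \eqref{eq:lead}, this shows that $\Delta_n=\|Z_n^*-\bar\beta_n-X_n^*\|=o_p(1)$. The conditional laws of $Z_n^*-\bar\beta_n$ and $X_n^*$ are at $d_{BL}$-distance at most $\E^*\min\{2,\Delta_n\}$, whose mean tends to zero. This proves (ii).

\emph{Part (iii).} By definition, and by Lemma \ref{lem:bias}(i) with $f=\bar m-m$,
\begin{equation*}
\big\|\beta_n-\sqrt{nh^5}\,B\big\|=\sqrt{nh}\,\|T_hm-m-h^2B\|_h,\qquad\|\bar\beta_n-\beta_n\|\le C\sqrt{nh^5}\,|\bar m-m|_2.
\end{equation*}
Both are $o(\sqrt{nh^5})$ by Lemma \ref{lem:bias}(ii), which settles case (a) of Assumption \ref{as:bias}. In case (b), Lemma \ref{lem:bias}(iii) shows that they are $O((nh^7)^{1/2})$ and $O((nh^5\tilde h^4)^{1/2})$, so again both tend to zero.
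\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:point}}]
Evaluate the processes in Theorem \ref{th:main}(iii) at $\tau=0$.
\end{proof}

\begin{remark}\label{rem:nongauss}
FSU state their theorems for Gaussian multipliers, but note that other distributions can be used. The proof above extends to these under their condition $\ell/\sqrt{nh}\to0$. Let $\xi_t^*=\sqrt{1-\gamma^2}\sum_{j\ge0}\gamma^j\eta_{t-j}$, where the $\eta_j$ are i.i.d., independent of the data, with mean zero, variance one and $\E|\eta_0|^3\le C$. The covariances of $\xi^*$ are unchanged, and normality was used only in the last part of Lemma \ref{lem:fidi}. There we now have $\sum_ta_tu_t\xi_t^*=\sum_jw_j\eta_j$ with $w_j=\sqrt{1-\gamma^2}\sum_{t\ge j}\gamma^{t-j}a_tu_t$. These weights satisfy $\sum_jw_j^2=Q_n^*$ and, since $\E u_t^4<\infty$,
\begin{equation*}
\sup_jw_j^2\le\frac{1+\gamma}{1-\gamma}\max_t(a_tu_t)^2\le C\ell\Big(\sum_ta_t^4u_t^4\Big)^{1/2}=O_p\big(\ell/\sqrt{nh}\big).
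\end{equation*}
By \eqref{eq:cf}, the conditional characteristic function of $(X_n^*(\tau_j))_j$ converges in probability to that of $(W(\tau_j))_j$ at every $c$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, it converges for almost every $c$. L\'evy's continuity theorem then gives the second claim of Lemma \ref{lem:fidi}, and the rest of the proof is unchanged.
\end{remark}

\end{document}
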